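# An exact LMI stability test for two dimensional Roesser systems with delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies linear continuous Roesser systems with one constant delay in each direction. For this class, Belamfedel Alaoui, Rojas, Hmamed and Tissir obtained a sufficient stability condition from a second order Bessel–Legendre functional. We construct a sequence of linear matrix inequality (LMI) tests, indexed by an order $N$. Each test implies exponential stability, and every exponentially stable system passes all tests of large order. With the dimensions fixed, the coefficients bounded and the margins of the two uncoupled subsystems bounded below, a frequency margin $1/M$ requires only the order $O(\log M/\log\log M)$. This growth is optimal for the proposed tests. Finally, we exhibit a family that is certified at one order for every coupling gain, whereas at gains of 13 or more no sum of a horizontal and a vertical quadratic functional certifies it.

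## 1. Introduction

Two dimensional (2D) Roesser systems describe processes that evolve along two independent variables. Belamfedel Alaoui et al. (2022) use them to model TCP/AQM congestion control, with one clock at the sender and one at the router. Their main theorem is a sufficient LMI condition for the stability of the linearized model, which has a delay in each direction.

Several lines of work bear on this problem. For 2D systems with delays, the LMI conditions known to us are only sufficient; see also Badie et al. (2019), who use the Wirtinger inequality. (The text of the 2026 article *Small-gain theorem-based stability analysis of two-dimensional systems with time delays* was not available to us.) For 2D systems without delays, exact LMI tests are given by Ebihara et al. (2006) and Bachelier et al. (2016, 2021). For one dimensional systems with a single delay, Bajodek et al. (2022a) prove that the hierarchy of Seuret and Gouaisbaut (2015) becomes necessary at large order. Bajodek et al. (2022b) obtain a supergeometrically convergent test from the delay Lyapunov matrix.

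**Motivation:** These one dimensional results suggest raising the Legendre order in the 2D functional. Section 4 shows that this cannot give an exact test. We use instead a closed-form functional that is quadratic in the coefficients of the characteristic function. Its dependence on the vertical frequency is explicit, so a second Bessel inequality eliminates that frequency. The result is a necessary and sufficient condition for exponential stability with an order bound (Theorem 5), and a lower bound of the same growth for these tests (Theorem 6).

Several ingredients are classical. The reduction to a Hermite form depending on one frequency goes back, for polynomials, to Ansell (1964) and Šiljak (1975). Hermite forms of entire functions come from the work of Krein and of Sakhnovich (1976). Legendre truncation with tail estimates is used by Fantuzzi et al. (2016), and the weighted norm in Lemma 4 follows the Combes–Thomas method. The contribution is the exact finite test with delays in both directions, together with its order bounds.

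**Notation:** $He(Z)=Z+Z^T$, $\mathbb S^p_+$ is the set of real positive definite $p\times p$ matrices, and $\langle\omega\rangle=(1+\omega^2)^{1/2}$. An entire function is *Hurwitz* if it has no zero in $\operatorname{Re}s\ge0$. $H^n$ is the Sobolev space. The orthonormal Legendre polynomials on $(0,1)$ are $L_k$, and $L_k'=\sum_{j<k}d_{kj}L_j$. We write $\ell_k(s)=\int_0^1L_k(\theta)e^{-s\theta}d\theta$.

## 2. Two dimensional time delay model

### 2.1 The system

Multiplying the two block rows of the system matrices by the delays $\tau_1,\tau_2>0$ and rescaling $t_1,t_2$, we may take both delays equal to one:

$$
\begin{bmatrix}\partial_{t_1}x^h\\ \partial_{t_2}x^v\end{bmatrix}
=Ax(t_1,t_2)+A_\tau\begin{bmatrix}x^h(t_1-1,t_2)\\ x^v(t_1,t_2-1)\end{bmatrix}. \tag{1}
$$

Here $x=(x^h,x^v)\in\mathbb R^n\times\mathbb R^m$ with $n,m\ge1$, $A=[A_{ij}]$ and $A_\tau=[D_{ij}]$. Continuous boundary data $x^h(\theta,t)=\phi^h(\theta,t)$ and $x^v(t,\theta)=\phi^v(t,\theta)$, for $\theta\in[-1,0]$ and $t\ge0$, determine a unique solution.

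The system is *exponentially stable* if there are $\kappa,\alpha>0$ such that all data with $|\phi^h(\theta,t)|,|\phi^v(t,\theta)|\le e^{-\alpha t}$ give

$$|x(t_1,t_2)|\le\kappa e^{-\alpha(t_1+t_2)}.$$

Up to scaling, such data include all continuous data of compact support.

### 2.2 Separated functionals

A *separated certificate* is a pair of continuous nonnegative quadratic forms $V^h,V^v$ on $C^1[-1,0]$, each positive on functions that are nonzero at $0$, such that

$$\frac{d}{dt}\Big[V^h(y^h(t+\cdot))+V^v(y^v(t+\cdot))\Big]_{t=0}\le0 \tag{2}$$

for every smooth $y=(y^h,y^v)$ with $\dot y(0)=Ay(0)+A_\tau y(-1)$. The functional of Belamfedel Alaoui et al. (2022) is of this kind. So are its extensions to higher Legendre orders and to partitioned delays.

### 2.3 Characteristic function

Let

$$\Delta(s_1,s_2)=\operatorname{diag}(s_1I_n,s_2I_m)-A-A_\tau\operatorname{diag}(e^{-s_1}I_n,e^{-s_2}I_m),$$

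and put $\chi=\det\Delta$, $\chi_h=\det\Delta_{11}$, $\chi_v=\det\Delta_{22}$. Define

$$\mathcal I_n=\{(a,b)\in\mathbb Z_{\ge0}^2:a+b\le n\},\qquad w_{ab}(s)=s^ae^{-bs}.$$

For $c\in\mathbb C^{\mathcal I_n}$, write $f_c=\sum_\mu c_\mu w_\mu$ and $c_*=c_{n0}$. Expanding the determinant by columns gives a real matrix $C$ with

$$\chi(s_1,s_2)=\sum_{\mu\in\mathcal I_n,\ \mu'\in\mathcal I_m}C_{\mu\mu'}w_\mu(s_1)w_{\mu'}(s_2).$$

Its column $c^h$ of index $(m,0)$ lists the coefficients of $\chi_h$. Its row $c^v$ of index $(n,0)$ lists those of $\chi_v$. The vector $c(\omega)=Cw(i\omega)$ lists those of $\chi(\cdot,i\omega)$, and $c(\omega)_*=\chi_v(i\omega)$.

The inverse frequency margin is

$$M=\sup_{\omega_1,\omega_2\in\mathbb R}\frac{\langle\omega_1\rangle^n\langle\omega_2\rangle^m}{|\chi(i\omega_1,i\omega_2)|}\ge1 .$$

We let $G$ be any upper bound for $\|C\|$, $\sup_\omega\langle\omega\rangle^n/|\chi_h(i\omega)|$ and $\sup_\omega\langle\omega\rangle^m/|\chi_v(i\omega)|$.

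### 2.4 Problem definition

**Problem 1:** Characterize the exponential stability of (1) by LMIs.

**Problem 2:** Determine how the order of these LMIs grows with $M$.

The next two lemmas are proved in Appendix A. The second is a form of the Kalman–Yakubovich–Popov lemma.

**Lemma 1.** *System (1) is exponentially stable if and only if $\chi_h$, $\chi_v$ and all $\chi(\cdot,i\omega)$, $\omega\in\mathbb R$, are Hurwitz. In that case $M$ is finite and $G$ can be taken finite.*

**Lemma 2.** *Let $E,F$ be real matrices of equal size and let $\Phi$ be real symmetric. Suppose that $\xi^*\Phi\xi>0$ for every complex $\xi\ne0$ such that $E\xi=0$ or $F\xi=i\omega E\xi$ for some real $\omega$. Then $He(E^TPF)-\Phi<0$ for some real symmetric $P$.*

## 3. An exact LMI framework for 2D time delay systems

### 3.1 A closed-form functional

On $L^2(0,n+1)$, let $Ju(t)=\int_0^tu$, and let $Su(t)=u(t-1)$, with $Su=0$ on $(0,1)$. Set

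$$T_{ab}=J^{n-a}S^b,\qquad T^\#_{ab}=(-1)^aJ^{n-a}S^{n-b},$$

$$T_c=\sum_\mu c_\mu T_\mu,\qquad T_c^\#=\sum_\mu\bar c_\mu T^\#_\mu .$$

Let $\mathcal H$ be the subspace of functions that are polynomials of degree less than $n$ on $(0,1)$. On $\mathcal H$, define

$$V_c(u)=\|T_cu\|^2-\|T_c^\#u\|^2 .$$

**Lemma 3.** *(i) If $V_c(u)>0$ for all nonzero $u\in\mathcal H$, then $f_c$ is Hurwitz.*

*(ii) If $c_*=1$, $f_c$ is Hurwitz and $|f_c(i\omega)|\ge\varepsilon\langle\omega\rangle^n$ on $\mathbb R$, with $0<\varepsilon\le1$, then $V_c(u)\ge\lambda_n\varepsilon^2\|u\|^2$. Here $\lambda_n>0$ depends only on $n$.*

**Proof.** Write $f=f_c$ and $f^\#(s)=\sum\bar c_{ab}(-s)^ae^{-(n-b)s}$. Let $f(\partial)$ and $f^\#(\partial)$ be the corresponding differential-delay operators. Since $|f|=|f^\#|$ on the imaginary axis, Plancherel's theorem gives, for $y\in H^n(\mathbb R)$,

$$\mathcal V(y):=\int_{-\infty}^{n+1}\big(|f(\partial)y|^2-|f^\#(\partial)y|^2\big)=\int_{n+1}^\infty\big(|f^\#(\partial)y|^2-|f(\partial)y|^2\big). \tag{3}$$

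The first integral ignores $y$ on $(n+1,\infty)$, and the second ignores $y$ on $(-\infty,1)$. Hence $\mathcal V$ depends only on the restriction of $y$ to $(1,n+1)$.

By two-point Hermite interpolation on $[0,1]$, the map $\iota u=(J^nu)|_{(1,n+1)}$ is an isomorphism from $\mathcal H$ onto $H^n(1,n+1)$. Extending $J^nu$ by zero to the left shows that $\mathcal V(\iota u)=V_c(u)$. In particular, $\mathcal V$ is continuous on $H^n(1,n+1)$.

(i) For $\operatorname{Re}s>0$, the first integral in (3) yields

$$\mathcal V(e^{s\,\cdot})\le e^{2(n+1)\operatorname{Re}s}\,\frac{|f(s)|^2}{2\operatorname{Re}s}.$$

If $f(s_0)=0$ with $\operatorname{Re}s_0\ge0$, take $s=s_0+\delta$ and let $\delta\downarrow0$. Since $f(s)=O(\delta)$, we get $\mathcal V(e^{s_0\cdot})\le0$, a contradiction.

(ii) Extend $y=J^nu$ by zero to the left, and beyond $n+1$ as the solution of the retarded equation $f(\partial)y=0$. This solution decays exponentially, so $y\in H^n(\mathbb R)$. By (3),

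$$V_c(u)=\|g\|^2,\qquad g=1_{(n+1,\infty)}f^\#(\partial)y .$$

The Fourier transform provides $\tilde y$ with $f^\#(\partial)\tilde y=g$ and $\|\tilde y\|_{H^n(\mathbb R)}\le\|g\|/\varepsilon$. The function $z(t)=\overline{(y-\tilde y)(1-t)}$ satisfies

$$f(\partial)z(t)=\overline{[f^\#(\partial)(y-\tilde y)](n+1-t)}=0\qquad(t<0).$$

Since $1/f$ is bounded and analytic in the right half-plane, it is a causal multiplier on $L^2(\mathbb R)$. Thus $z=0$ for $t<0$, that is, $y=\tilde y$ on $(1,\infty)$. Therefore $V_c(u)\ge\varepsilon^2\|\iota u\|_{H^n}^2$, and we take $\lambda_n=\|\iota^{-1}\|^{-2}$. $\square$

**Remark.** The form $\mathcal V$ is a Lyapunov–Krasovskii functional whose derivative along solutions is $-|f^\#(\partial)y|^2$. For $f=s+a+be^{-s}$ with real $a,b$, it is

$$\int_1^2\big((\dot y+ay)^2-b^2y^2\big)+2ay(1)^2+2by(1)y(2).$$

We now truncate $V_c$. The functions $L_{jk}=L_k(\cdot-j)1_{(j,j+1)}$, $0\le j\le n$, form an orthonormal basis; we call $k$ the degree. The shift $S$ preserves the degree. With $\beta_k=1/(2\sqrt{4k^2-1})$,

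$$JL_{j0}=\tfrac12L_{j0}+\beta_1L_{j1}+\sum_{i>j}L_{i0},\qquad JL_{jk}=\beta_{k+1}L_{j,k+1}-\beta_kL_{j,k-1}\quad(k\ge1).$$

Let $\Lambda_k$ be the orthogonal projection onto degrees at least $k$. Both $J$ and $J^*$ change the degree by at most one, and

$$\|J\Lambda_k\|,\ \|\Lambda_kJ\|\le\beta_k+\beta_{k+1}\le\frac1{2k-1}\qquad(k\ge1). \tag{4}$$

For $N\ge n$, put

$$\nu=\frac{n(n+3)}2,\qquad\vartheta=\frac1{2N-2n+1},\qquad\sigma^2=\nu\sum_{(a,b)\ne(n,0)}\vartheta^{2(n-a)}|c_{ab}|^2,$$

$$
\begin{aligned}
W_{c,N}(u)={}&\|(I-\Lambda_N)T_cu\|^2-\|(I-\Lambda_N)T_c^\#u\|^2\\
&+\tfrac12|c_*|^2\|\Lambda_Nu\|^2-2\sigma^2\|\Lambda_{N-n}u\|^2 .
\end{aligned}
$$

Let $\mathcal H_N$ be the part of $\mathcal H$ of degree at most $N+n$. We identify it with $\mathbb C^p$, $p=n(N+n+2)$, through the basis $L_{jk}$. The notation $W_{c,N}>0$ means positive definiteness on $\mathcal H_N$.

**Lemma 4.** *(i) If $W_{c,N}>0$, then $f_c$ is Hurwitz.*

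*(ii) For each $\Gamma\ge1$ there is $\kappa=\kappa(n,\Gamma)$ with the following property. Under the hypotheses of Lemma 3(ii), if $|c|\le\Gamma$ and $N!\ge\kappa^N/\varepsilon$, then $W_{c,N}(u)\ge\frac15\lambda_n\varepsilon^2\|u\|^2$ on $\mathcal H$.*

**Proof.** Let $u\in\mathcal H$ and $g=\Lambda_{N-n}u$. Since $u$ has degree less than $n$ on $(0,1)$, we have $\Lambda_NS^nu=0$. There are $\nu$ indices other than $(n,0)$, so (4) and the Cauchy–Schwarz inequality give

$$\|\Lambda_NT_cu-c_*\Lambda_Nu\|\le\sigma\|g\|,\qquad\|\Lambda_NT_c^\#u\|\le\sigma\|g\|.$$

Using $\|y+z\|^2\ge\frac12\|y\|^2-\|z\|^2$ for the lower bound, we obtain

$$0\le V_c(u)-W_{c,N}(u)\le\big(\tfrac12|c_*|^2+2|c_*|\sigma+3\sigma^2\big)\|g\|^2. \tag{5}$$

(i) With $u''=\Lambda_{N+n}u$, both $T_cu''$ and $T_c^\#u''$ lie in the range of $\Lambda_N$. Hence

$$W_{c,N}(u)=W_{c,N}(u-u'')+(\tfrac12|c_*|^2-2\sigma^2)\|u''\|^2 .$$

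The last coefficient is positive, because $\mathcal H_N$ contains $L_{1,N+n}$. So $W_{c,N}$ is positive definite on all of $\mathcal H$. Now apply (5) and Lemma 3(i).

(ii) Expanding $V_c$ gives

$$V_c(u)=\|u\|^2_{L^2(1,n+1)}+\langle\mathcal Ku,u\rangle .$$

Here $\mathcal K$ is the self-adjoint compression to $\mathcal H$ of a linear combination of words in $S,S^*,J,J^*$. Each word has between $1$ and $2n$ letters $J$ or $J^*$. The moduli of the coefficients sum to at most $\Gamma'=2(\nu+1)\Gamma^2$.

If a word acts on degrees at least $k\ge4n$, each of these letters contributes a factor at most $1/k$, by (4). With $\Pi_k=\Lambda_k-\Lambda_{k+1}$, this gives

$$\|\mathcal K\Lambda_k\|\le\Gamma'/k,\qquad\|\Pi_l\mathcal K\Pi_k\|\le\Gamma'k^{-\max(1,|k-l|)}\qquad(k\ge4n). \tag{6}$$

Set $h=\lceil10\Gamma'\rceil\ge4n$, $\varrho_k=h^k/k!$ and $\|z\|_\flat=\sum_k\varrho_k\|\Pi_kz\|$. For $k\ge h$, the ratio $\varrho_l/\varrho_k$ is at most $(k/h)^{k-l}$ if $l<k$, and at most $1$ if $l\ge k$. Thus

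$$\sum_l\varrho_l\|\Pi_l\mathcal K\Pi_k\|\le\Gamma'\varrho_k\Big(\frac1h+\frac2{h-1}\Big)\le\frac{\varrho_k}2 .$$

On the range of $\Lambda_h$ we therefore have $\|\mathcal Kz\|_\flat\le\frac12\|z\|_\flat$ and, by (6), $\|\mathcal Kz\|\le\frac1{10}\|z\|$.

Assume $N-n\ge h$, and let $z=\sum_{j\ge0}(-\Lambda_h\mathcal K)^jg$. Then $z=\Lambda_hz$, $\|z\|\le\frac{10}9\|g\|$, $\|z\|_\flat\le2\|g\|_\flat$, and

$$z+\mathcal Kz=g+r,\qquad r=(I-\Lambda_h)\mathcal Kz .$$

Since $\varrho_l\ge1$ for $l\le h$,

$$\|r\|\le\|\mathcal Kz\|_\flat\le\|g\|_\flat\le\epsilon_N\|g\|,\qquad\epsilon_N=\frac{e^hh^{N-n}}{(N-n)!}.$$

The function $z$ vanishes on $(0,1)$, so the sesquilinear form of $V_c$ satisfies $V_c(z,\cdot)=\langle g+r,\cdot\rangle$. In particular, $V_c(z)=\langle g,z\rangle\le\frac{10}9\|g\|^2$. Lemma 3(ii) and the Cauchy–Schwarz inequality for $V_c$ now give

$$\|g\|^2=V_c(z,u)-\langle r,u\rangle\le\Big(\sqrt{10/9}+\frac{\epsilon_N}{\varepsilon\sqrt{\lambda_n}}\Big)\|g\|\,V_c(u)^{1/2}.$$

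The hypothesis $N!\ge\kappa^N/\varepsilon$ implies $N\ge\kappa$ and $\epsilon_N\le e^h(2^nh/\kappa)^N\varepsilon$. For large $\kappa$, it thus ensures $N-n\ge h$, $\sigma\le1/25$ and $\epsilon_N\le\varepsilon\sqrt{\lambda_n}/10$. Then $\|g\|^2\le\frac43V_c(u)$, and (5) yields

$$W_{c,N}(u)\ge V_c(u)-\tfrac35\|g\|^2\ge\tfrac15V_c(u).\qquad\square$$

### 3.2 Stability analysis

For $\mu,\mu'\in\mathcal I_n$, let $\mathcal B_{\mu\mu'}$ be the $p\times p$ matrix of the compression to $\mathcal H_N$ of

$$T_\mu^*(I-\Lambda_N)T_{\mu'}-(T^\#_{\mu'})^*(I-\Lambda_N)T_\mu^\#+\delta_{\mu\mu'}\Xi_\mu,$$

where $\Xi_{n0}=\frac12\Lambda_N$ and $\Xi_{ab}=-2\nu\vartheta^{2(n-a)}\Lambda_{N-n}$ otherwise. The block matrix $\mathcal B$ is real symmetric and depends only on $n,N$. Its norm is bounded independently of $N$. With $\Theta=(C\otimes I_p)^T\mathcal B(C\otimes I_p)$,

$$(w\otimes u)^*\Theta(w\otimes u)=W_{Cw,N}(u)\qquad(w\in\mathbb C^{\mathcal I_m},\ u\in\mathbb C^p). \tag{7}$$

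Consider vectors $\xi=(v,\eta)$ with blocks $v_{ab}\in\mathbb C^p$ for $(a,b)\in\mathcal I_m$, and $\eta_{bk}\in\mathbb C^p$ for $1\le b\le m$, $0\le k<N$. Let $e$, $e_{ab}$ and $\hat e_{bk}$ be the matrices selecting $v$, $v_{ab}$ and $\eta_{bk}$. Define

$$E=\begin{bmatrix}\operatorname{col}_{a+b<m}\,e_{ab}\\ \operatorname{col}_{b,k}\,\hat e_{bk}\end{bmatrix},\qquad
F=\begin{bmatrix}\operatorname{col}_{a+b<m}\,e_{a+1,b}\\ \operatorname{col}_{b,k}\,\frac1b\big(L_k(0)e_{00}-L_k(1)e_{0b}+\sum_{j<k}d_{kj}\hat e_{bj}\big)\end{bmatrix}.$$

**Theorem 5.** *For $N\ge\max(n,m)$, say that the test $(\mathcal T_N)$ holds if $W_{c^v,N}>0$, with $m$ in place of $n$ in its definition, and there are a real symmetric $P$ and $Q,R\in\mathbb S_+^p$ such that*

$$He(E^TPF)+\Psi-e^T\Theta e<0, \tag{8}$$

*where*

$$\Psi=\sum_{(a,b)\in\mathcal I_m}\big(e_{a0}^TQe_{a0}-e_{ab}^TQe_{ab}\big)+\sum_{b=1}^m\Big(e_{00}^TRe_{00}-\sum_{k<N}\hat e_{bk}^TR\hat e_{bk}\Big).$$

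*(a) If $(\mathcal T_N)$ holds for some $N$, then (1) is exponentially stable.*

*(b) If (1) is exponentially stable, then $(\mathcal T_N)$ holds whenever*

$$N!\ge\kappa_0^NM^2, \tag{9}$$

*where $\kappa_0$ depends only on $n,m,G$.*

**Proof.** For $\omega\in\mathbb R$ and $u\in\mathbb C^p$, define $\xi^\circ=(v^\circ,\eta^\circ)$ by

$$v^\circ_{ab}=w_{ab}(i\omega)u,\qquad\eta^\circ_{bk}=\ell_k(ib\omega)u .$$

Integration by parts gives $F\xi^\circ=i\omega E\xi^\circ$. Bessel's inequality gives $\sum_{k<N}|\ell_k(ib\omega)|^2\le1$.

(a) Evaluate (8) at $\xi^\circ$. The $P$ and $Q$ terms vanish, and the $R$ term is nonnegative. By (7), $W_{c(\omega),N}>0$.

Next evaluate (8) at a vector whose only nonzero block is $v_{m0}$. The $P$, $Q$ and $R$ terms all vanish, so $W_{c^h,N}>0$. By Lemma 4(i), the functions $\chi(\cdot,i\omega)$, $\chi_h$ and $\chi_v$ are Hurwitz. Lemma 1 concludes.

(b) The constants $\kappa_i\ge1$ below depend only on $n,m,G$.

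*Step 1: positivity of the truncated forms.* Put $G'=G|\mathcal I_m|^{1/2}$. Then

$$\langle\omega\rangle^m/G\le|c(\omega)_*|\le|c(\omega)|\le G'\langle\omega\rangle^m .$$

So $c(\omega)/c(\omega)_*$ satisfies the hypotheses of Lemma 4(ii) with $\Gamma=GG'$ and $\varepsilon=1/(G'M)$. The vectors $c^h,c^v$ satisfy them with $\Gamma=G$ and $\varepsilon=1/G$. Also $W_{tc,N}=|t|^2W_{c,N}$. Hence, for large $\kappa_0$, (9) gives $W_{c^v,N}>0$ and

$$W_{c^h,N}(u)\ge\frac{|u|^2}{\kappa_1},\qquad W_{c(\omega),N}(u)\ge\lambda|u|^2,\qquad\lambda:=\frac1{\kappa_1M^2}. \tag{10}$$

The norm of $\Theta$ is bounded in terms of $n$ and $G$. By (7), (10) and Young's inequality,

$$v^*\Theta v\ge\frac{|v_{m0}|^2}{2\kappa_1}-\kappa_2\sum_{\mu\ne(m,0)}|v_\mu|^2 .$$

Choose $Q=(\kappa_2+1)I$ and $R=\frac\lambda{4m}I$. It remains to verify the hypothesis of Lemma 2 for $\Phi=e^T\Theta e-\Psi$.

*Step 2: high frequencies.* For every $\xi$,

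$$\xi^*\Phi\xi\ge\frac{|v_{m0}|^2}{2\kappa_1}+\sum_{b\ge1}|v_{ab}|^2+\frac\lambda{4m}|\eta|^2-\kappa_3\sum_{a<m}|v_{a0}|^2 .$$

If $E\xi=0$, the last sum vanishes. If $F\xi=i\omega E\xi$ with $|\omega|\ge\Omega:=(4m\kappa_1\kappa_3)^{1/2}$, then $v_{a0}=(i\omega)^{a-m}v_{m0}$, and the subtracted term is at most $|v_{m0}|^2/(4\kappa_1)$. In both cases $\xi^*\Phi\xi>0$ for $\xi\ne0$.

*Step 3: bounded frequencies.* Let $F\xi=i\omega E\xi$ with $|\omega|\le\Omega$. Put $u=v_{00}$ and write $\xi=\xi^\circ+\xi'$. Then $\xi'=(v',\eta')$ satisfies the same constraint, with $v'_{00}=0$. Hence $v'_{ab}=(i\omega)^av'_{0b}$ and, for $b\ge1$,

$$ib\omega\,\eta'_{bk}-\sum_{j<k}d_{kj}\eta'_{bj}=-L_k(1)v'_{0b}.$$

By linearity, every polynomial $q$ of degree less than $N$ satisfies

$$\int_0^1(ib\omega q-q')\sum_{k<N}\eta'_{bk}L_k\,d\theta=-q(1)v'_{0b}.$$

Take $q(\theta)=\sum_{j<N}(ib\omega)^j(\theta-1)^j/j!$. Then $q(1)=1$ and

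$$ib\omega q-q'=\frac{(ib\omega)^N(\theta-1)^{N-1}}{(N-1)!}.$$

Therefore

$$|v'_{0b}|\le\delta|\eta'|,\qquad\delta=\frac{(m\Omega)^N}{(N-1)!}. \tag{11}$$

In particular, $\xi\ne0$ implies $(u,\eta')\ne0$.

The $\Theta$ and $Q$ terms of $\Phi$ make up a form in $v$ whose norm is bounded in terms of $n,m,G$. By (10), its value at $v^\circ$ is at least $\lambda|u|^2$. Moreover $|\eta^\circ|^2\le m|u|^2$, so

$$|\eta|^2-m|u|^2\ge\tfrac12|\eta'|^2-2m|u|^2 .$$

Together with (11), this yields

$$\xi^*\Phi\xi\ge\frac\lambda2|u|^2+\frac\lambda{8m}|\eta'|^2-\kappa_4\big(\delta|u||\eta'|+\delta^2|\eta'|^2\big).$$

The right side is positive for $\xi\ne0$ if $\delta\le\lambda/(16m\kappa_4)$. By (9), $\delta\le(2m\Omega/\kappa_0)^NM^{-2}$, so this holds for large $\kappa_0$. Lemma 2 supplies $P$. $\square$

**Remark.** The LMI (8) has size $p(|\mathcal I_m|+mN)=O(N^2)$ for fixed $n,m$. For fixed $n,m,G$, condition (9) holds from the order $(2+o(1))\log M/\log\log M$ onward, as $M\to\infty$. Running the test requires no knowledge of $M$ or $G$.

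**Remark.** The strict form of the condition of Belamfedel Alaoui et al. (2022) implies the conditions of Lemma 1. Indeed, its negative divergence excludes exponential solutions with $\operatorname{Re}s_1,\operatorname{Re}s_2\ge0$, and its horizontal and vertical principal blocks certify the uncoupled subsystems. Every system it certifies is therefore covered by Theorem 5.

### 3.3 Optimality of the order

**Theorem 6.** *There is a family of exponentially stable systems (1) with $n=m=1$, bounded $G$ and unbounded $M$, for which $(\mathcal T_N)$ implies $M\le\kappa^N(N!)^3$ with an absolute constant $\kappa$. On this family, the least feasible order is at least $(\frac13-o(1))\log M/\log\log M$.*

**Proof.** For $\gamma\ge0$, consider

$$\partial_{t_1}x^h=-x^h-\gamma x^v(t_1,t_2-1),\qquad\partial_{t_2}x^v=x^h-x^v .$$

Here $\chi_h=\chi_v=s+1$ and $\chi=(s_1+1)(s_2+1)+\gamma e^{-s_2}$. The zero of $\chi(\cdot,i\omega)$ is $-1+\gamma H(\omega)$, where $H(\omega)=-e^{-i\omega}/(1+i\omega)$.

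The even function $\operatorname{Re}H$ equals $-1$ at $0$, exceeds $0.4$ at $\pi/2$, and is below $0.31$ for $|\omega|\ge\pi$. It thus attains its maximum, denoted $1/\gamma_*$, at some $\omega_*\in(0,\pi)$. Since $\operatorname{Re}(H'/H)=-\omega/(1+\omega^2)$ and $\operatorname{Re}H'(\omega_*)=0$, the number $H(\omega_*)$ is not real.

By Lemma 1, the system is exponentially stable for $\gamma<\gamma_*$. On this range $G$ can be fixed, and $M\to\infty$ as $\gamma\uparrow\gamma_*$. The bound

$$|1+i\omega_1-\gamma H(\omega_2)|\ge\max(1-\gamma/\gamma_*,\,|\omega_1|-\gamma_*)$$

gives $M=O(1/(\gamma_*-\gamma))$.

Suppose that $(\mathcal T_N)$ holds. Put $s=i\omega_*$, $z=e^{-s+i\epsilon}$ with $\epsilon$ real, and

$$y_k=-(z-e^{-s})\sum_{j=0}^kL_k^{(j)}(1)s^{-j-1}\qquad(k<N).$$

Then $sy_k-\sum_{j<k}d_{kj}y_j=-(z-e^{-s})L_k(1)$. So the vector $\xi$ with blocks

$$v_{00}=u,\qquad v_{10}=su,\qquad v_{01}=zu,\qquad\eta_{1k}=(\ell_k(s)+y_k)u$$

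satisfies $F\xi=sE\xi$. Since

$$L_k^{(j)}(1)=\sqrt{2k+1}\,\frac{(k+j)!}{j!(k-j)!}\le\sqrt{2k+1}\,4^kk!,$$

we have $|y|\le\kappa_5^NN!|\epsilon|$. Rodrigues' formula and $0<\omega_*<\pi$ give

$$|\ell_N(s)|=\frac{\sqrt{2N+1}\,\omega_*^N}{N!}\int_0^1\theta^N(1-\theta)^N\cos\big(\omega_*(\theta-\tfrac12)\big)d\theta\ge\frac{\kappa_6^{-N}}{N!}.$$

Both constants are absolute. Take $|\epsilon|=\kappa_7^{-N}(N!)^{-3}$ with a large absolute $\kappa_7$. By Bessel's inequality,

$$\Big(\sum_{k<N}|\ell_k(s)+y_k|^2\Big)^{1/2}\le1-\tfrac12|\ell_N(s)|^2+|y|\le1 .$$

As $|z|=1$, the argument of Theorem 5(a) applies to $\xi$. It shows that $s_1\mapsto(s_1+1)(1+s)+\gamma z$ is Hurwitz, that is, $\gamma\operatorname{Re}(e^{i\epsilon}H(\omega_*))<1$. For the appropriate sign of $\epsilon$,

$$\operatorname{Re}(e^{i\epsilon}H(\omega_*))\ge1/\gamma_*+\tfrac12|\epsilon||\operatorname{Im}H(\omega_*)| .$$

Hence $\gamma_*-\gamma$ is at least an absolute constant times $|\epsilon|$. This gives the bound on $M$, and Stirling's formula gives the bound on the order. $\square$

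### 3.4 Feedback gains

Belamfedel Alaoui et al. (2022) also study the closed loop (1) with matrices $A+BK$ and $A_\tau+B_\tau K$.

**Corollary 7.** *A gain $K$ makes this closed loop exponentially stable if and only if it passes some $(\mathcal T_N)$. For a compact set of such gains, one order suffices.*

**Proof.** The first claim is Theorem 5. The function $\chi(i\omega_1,i\omega_2)/(\langle\omega_1\rangle^n\langle\omega_2\rangle^m)$ depends continuously on $K$ in the supremum norm, as do its analogues for $\chi_h$ and $\chi_v$. Thus $M$ and $G$ are bounded on the compact set, and (9) applies uniformly. $\square$

The condition is polynomial in $K$. It characterizes the stabilizing gains, but it is not a convex synthesis method.

## 4. Examples

Both examples are treated analytically.

**Example 1: the limitation of separated functionals.** With $n=3$ and $m=2$, consider

$$
\begin{aligned}
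\partial_{t_1}x_1^h&=-x_1^h+x_1^v,&\qquad\partial_{t_2}x_1^v&=-x_1^v+\gamma x_3^h,\\
\partial_{t_1}x_2^h&=-x_2^h+x_2^v,&\partial_{t_2}x_2^v&=-x_2^v+\gamma x_3^h(t_1-1,t_2),\\
\partial_{t_1}x_3^h&=-x_3^h+x_1^h(t_1-1,t_2)-x_2^h.
\end{aligned}
$$

**Proposition 8.** *One choice of $N,P,Q,R$ satisfies $(\mathcal T_N)$ for this system for all real $\gamma$. For $\gamma\ge13$, the system has no separated certificate.*

**Proof.** We have $\chi=(s_1+1)^3\det\big((s_2+1)I-\gamma\mathcal G(s_1)\big)$, where

$$\mathcal G(s)=\frac1{(s+1)^2}\begin{bmatrix}1\\e^{-s}\end{bmatrix}\begin{bmatrix}e^{-s}&-1\end{bmatrix}$$

is nilpotent. So $\chi=(s_1+1)^3(s_2+1)^2$ for every $\gamma$. The test depends only on $\chi$, and the first claim follows from Lemma 1 and Theorem 5.

For the second claim, put $\beta=(1-e^{-1})/2$ and

$$Y=[b_0\ \ b_1]=\begin{bmatrix}2&0\\1+e^{-1}&4\beta\end{bmatrix},\qquad\Sigma=\gamma\beta\begin{bmatrix}1&-1/2\\1/2&1/4\end{bmatrix}-I .$$

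Direct multiplication gives $Y\Sigma=-Y+\gamma[\mathcal G(0)b_0\ \ \mathcal G(1)b_1]$. For $\gamma\ge13>4/\beta$, we have $He(\Sigma)\ge0$.

Let $y_0^v(t),y_1^v(t)$ be the columns of $Ye^{\Sigma t}$, and let $y_j^h(t)=e^{jt}\Delta_{11}(j)^{-1}A_{12}b_j$ for $j=0,1$. Both pairs $y_j=(y_j^h,y_j^v)$ satisfy $\dot y_j(0)=Ay_j(0)+A_\tau y_j(-1)$.

Sum the left side of (2) over $j=0,1$. The horizontal terms give $2V^h(y_1^h)>0$. The vertical terms give $\operatorname{tr}(Z\,He(\Sigma))\ge0$, where $Z\ge0$ is the Gram matrix of $y_0^v,y_1^v$ for $V^v$. This contradicts (2). $\square$

**Example 2: the TCP/AQM scenarios.** For the open-loop matrices printed by Belamfedel Alaoui et al. (2022),

- Scenario A has $\chi_v(0)=-1588.5\cdot0.0013104\,\tau_2^2$;
- Scenario B has $\chi_v(0)=-929.1542\cdot2.4676\,\tau_2^2$.

Both values are negative, so $\chi_v$ has a positive real zero. Neither system is exponentially stable for any pair of positive delays. This agrees with the instability that those authors observed in simulation.

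## 5. Conclusion

For linear Roesser systems with one constant delay in each direction, exponential stability is equivalent to the feasibility of one of the tests $(\mathcal T_N)$. For fixed $n,m,G$, an order $O(\log M/\log\log M)$ suffices, and a family with $n=m=1$ needs this growth. Separated functionals cannot give such a characterization at any order.

We have not optimized the constant $\kappa_0$ or evaluated the tests numerically. Time-varying delays and exact convex synthesis remain outside these results.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The constant $\kappa$ may change from line to line.

*Necessity.* Take $\phi^v=0$ and $\phi^h(\theta,t)=\psi(\theta)e^{-\alpha t}$. Then $x^h(\cdot,0)$ solves $\dot y=A_{11}y+D_{11}y(\cdot-1)$ with initial function $\psi$, and it decays. Since $\psi$ is arbitrary, $\chi_h$ is Hurwitz. The same argument applies to $\chi_v$.

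Suppose that $\Delta(s,i\omega)v=0$ with $v\ne0$ and $a=\operatorname{Re}s\ge0$. Then $ve^{st_1+i\omega t_2}$ is a complex solution. Split its two boundary functions with the partition of unity $\max(0,1-|t-j|)$, $j\ge0$.

For $j\ge1$, the $j$th piece of $\phi^h$ generates a solution that vanishes for $t_2\le j-1$. It is a translate of a solution whose data are supported in $[0,2]$ and bounded by $|v|$. So every piece of $\phi^h$ contributes at most $\kappa e^{-\alpha t_1}$.

Likewise, the $j$th piece of $\phi^v$ contributes at most $\kappa e^{aj}e^{-\alpha t_2}$, and nothing for $t_1\le j-1$. At $t_1=t_2=t$ we obtain $|v|e^{at}\le\kappa(t+2)e^{(a-\alpha)t}$, which fails for large $t$.

*Sufficiency.* Choose $\alpha_0>0$ so that the fundamental matrices $X_h,X_v$ of the uncoupled retarded equations are $O(e^{-3\alpha_0t})$. Restrict $x$ to the quadrant and extend it by zero. Variation of constants gives

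$$x^h=g^h+\mathcal K_hx^v,\qquad x^v=g^v+\mathcal K_vx^h,$$

where

$$(\mathcal K_hy)(t_1,t_2)=\int_0^{t_1}X_h(t_1-\theta)\big(A_{12}y(\theta,t_2)+D_{12}y(\theta,t_2-1)\big)d\theta,$$

and $\mathcal K_v$ is defined symmetrically. The term $g^h$ collects the contributions of $\phi^h(\cdot,t_2)$ and, for $t_2<1$, of $\phi^v(\cdot,t_2-1)$. The term $g^v$ is analogous.

For $0<\alpha\le\alpha_0$ and data bounded by $e^{-\alpha t}$, both terms are bounded by $\kappa e^{-\alpha(t_1+t_2)}$. The operators $\mathcal K_h,\mathcal K_v$ preserve bounds of this form.

Substitution gives the Volterra equation $x^h=g+k*x^h$, where $g=g^h+\mathcal K_hg^v$. The kernel $k$ is bounded and supported in the quadrant. Its Laplace transform $\hat k=\Delta_{11}^{-1}\Delta_{12}\Delta_{22}^{-1}\Delta_{21}$ satisfies, for $\operatorname{Re}s_1,\operatorname{Re}s_2\ge-2\alpha_0$,

$$\|\hat k\|\le\frac\kappa{(1+|s_1|)(1+|s_2|)},\qquad\det(I-\hat k)=\frac\chi{\chi_h\chi_v}. \tag{12}$$

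For $\operatorname{Re}s_1\ge0$, this determinant has no zero with $s_2$ imaginary, and it tends to $1$ uniformly at infinity. By the argument principle, its number of zeros in $\operatorname{Re}s_2>0$ is independent of $s_1$. Letting $s_1\to+\infty$ shows that this number is zero. In particular, $M$ is finite, and $G$ can be taken finite because $\chi_h,\chi_v$ are monic and Hurwitz.

By (12) and compactness, $(I-\hat k)^{-1}$ is bounded on $\operatorname{Re}s_1,\operatorname{Re}s_2\ge-2\alpha$ for some $\alpha\in(0,\alpha_0]$. Then $(I-\hat k)^{-1}\hat k$ belongs to the Hardy space of square integrable functions on this domain.

By the Paley–Wiener theorem, it is the transform of a kernel $\rho$ supported in the quadrant, with $e^{2\alpha(t_1+t_2)}\rho\in L^2$. Hence $e^{\alpha(t_1+t_2)}\rho\in L^1$. Uniqueness for the Volterra equation gives $x^h=g+\rho*g$. This proves the required bound for $x^h$, and then for $x^v$. $\square$

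**Proof of Lemma 2.** We follow Rantzer (1996). If no $P$ exists, convex separation gives a nonzero real $Z=YY^T$ with

$$\operatorname{tr}(Z\Phi)\le0,\qquad FZE^T+EZF^T=0 .$$

The second relation says that $(F-E)Z(F-E)^T=(F+E)Z(F+E)^T$. Hence $(F-E)Y=(F+E)YU$ for an orthogonal matrix $U$.

Let $y_j$ be an orthonormal basis of complex eigenvectors of $U$, with eigenvalues $\zeta_j$. The vectors $\xi_j=Yy_j$ satisfy

$$(1-\zeta_j)F\xi_j=(1+\zeta_j)E\xi_j,\qquad|\zeta_j|=1 .$$

So either $E\xi_j=0$, or $F\xi_j=i\omega_jE\xi_j$ with $\omega_j$ real. The $\xi_j$ are not all zero, and therefore $\operatorname{tr}(Z\Phi)=\sum_j\xi_j^*\Phi\xi_j>0$. This is a contradiction. $\square$
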